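# A Short Proof for Sequential Action Selection in Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Ortiz and Kaelbling (2000) gave a two-stage sampling method that selects a near-optimal action in an influence diagram from independent, bounded importance weights. Their analysis combines Hoeffding's inequality, Bernstein's inequality and a lemma of Hsu on multiple comparisons. We derive the selection guarantee from one elementary bound on the exponential function, applied once to each stage. The sample sizes are unchanged, and the bound on the failure probability is halved. We also prove their bounds on the number of samples, with rounding corrections that we show to be necessary. The tail bound on that number still uses Hoeffding's inequality, whose short proof we include.

## Introduction

When the expected utilities in a decision problem are too costly to compute, we can estimate them by sampling and take the action that looks best. The number of samples needed depends on the variance of the samples, which is usually unknown. A two-stage method spends a first batch on estimating this variance, and then chooses the size of a second batch accordingly.

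The main theorem of Ortiz & Kaelbling (2000), their Theorem 2, analyzes such a method for bounded samples. Its proof guards against a first stage that underestimates the variance. One concentration inequality shows that this is rare, and another handles the second stage when it does not happen.

In this paper we show that no such guard is needed. The second-stage error bound is exponential in the sample size, and the sample size, before rounding, is affine in the variance estimate. The error probability is therefore bounded by a Laplace transform of that estimate. The inequality that gave the second-stage bound also bounds this transform, and the two exponents add up to the confidence level we want. There is no confidence interval for the variance, no division of the failure probability between stages, and no use of the theory of multiple comparisons.

The printed theorem overlooks rounding in two places. An additive constant 1 can be as large as 3, and an identity for the expected number of samples holds only to within one sample. We prove the corrected statements and show that the uncorrected ones can fail. The order-of-magnitude bounds assume that the accuracy parameter is at most the range of the samples.

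## Notation

There are $k\ge2$ actions, an accuracy parameter $\epsilon>0$ and a confidence parameter $\delta\in(0,1)$. Each action $i$ has a random *weight* $\omega_i\in[l_i,u_i]$ with mean $\mu_i$ and variance $\sigma_i^2$. We put $R_i=u_i-l_i$ and assume $R_i>0$, since otherwise $\mu_i$ is known without sampling. Repeated draws of a weight are independent. We drop the index $i$ when only one action is involved.

## Definitions

**Value of an action** Consider an influence diagram with one decision $A$, observed variables $\boldsymbol O$, and unobserved variables $\boldsymbol S$ and $\boldsymbol S'$ that lie before and after the decision. Fix an observation $\boldsymbol o$. To sample action $i$, draw $(\boldsymbol S,\boldsymbol S')$ from $P(\boldsymbol S)P(\boldsymbol S'\mid\boldsymbol S,\boldsymbol o,A=i)$ and return
$$\omega_i=P(\boldsymbol O=\boldsymbol o\mid\boldsymbol S)\,U(\boldsymbol S,\boldsymbol S',\boldsymbol o,i),$$
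where $U$ is the bounded utility function. The mean $\mu_i$ is the value $V_{\boldsymbol o}(i)$ of Ortiz and Kaelbling. Our proofs use nothing else about the diagram.

**Successful selection** Given estimates $\hat\mu_1,\dots,\hat\mu_k$, we select an action $\hat a$ with the largest estimate, breaking ties arbitrarily. The selection *succeeds* if $\mu_{\hat a}>\max_i\mu_i-2\epsilon$.

## Elementary Bounds: Results

The three lemmas of this section are standard. We prove them so that the whole argument is on the page. The first is the only analytic tool behind the selection guarantee of the sequential method.

**Lemma 1** *If $W$ is a bounded random variable and $W\le c$ for a constant $c<3$, then*
$$E[e^W]\le\exp\left(E[W]+\frac{E[W^2]}{2(1-c/3)}\right).$$

**Proof.** Let $h(x)=(3-x)(e^x-1-x)-3x^2/2$. Then $h(0)=h'(0)=0$ and $h''(x)=(1-x)e^x-1\le0$, so $h\le0$ everywhere. For $x\le c$ this gives $e^x\le1+x+x^2/(2(1-c/3))$. Take expectations and use $1+z\le e^z$. ∎

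The second lemma passes from estimation to selection.

**Lemma 2** *If, for every $i$, each of the events $\hat\mu_i\ge\mu_i+\epsilon$ and $\hat\mu_i\le\mu_i-\epsilon$ has probability at most $\alpha$, then the selection succeeds with probability at least $1-k\alpha$.*

**Proof.** Fix an optimal action $a^*$. With probability at least $1-k\alpha$, we have $\hat\mu_{a^*}>\mu_{a^*}-\epsilon$, and $\hat\mu_i<\mu_i+\epsilon$ for all $i\ne a^*$. Then either $\hat a=a^*$, or $\mu_{\hat a}>\hat\mu_{\hat a}-\epsilon\ge\hat\mu_{a^*}-\epsilon>\mu_{a^*}-2\epsilon$. ∎

The third is the inequality of Hoeffding (1963). We need it only for the traditional method and for the upper tail of the number of samples.

**Lemma 3** *Let $\bar X$ be the average of $n$ independent copies of a variable $X$ confined to an interval of length $b$. For $s>0$, each of the events $\bar X\ge E[X]+s$ and $\bar X\le E[X]-s$ has probability at most $e^{-2ns^2/b^2}$.*

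**Proof.** Let $K(\lambda)=\ln E[e^{\lambda(X-E[X])}]$, so that $K(0)=K'(0)=0$. The derivative $K''(\lambda)$ is the variance of $X$ under the law reweighted in proportion to $e^{\lambda X}$. It is at most $b^2/4$, because $X$ stays within $b/2$ of the midpoint of the interval. Hence $K(\lambda)\le\lambda^2b^2/8$. Markov's inequality bounds the upper tail by $e^{n(K(\lambda)-\lambda s)}$, and we take $\lambda=4s/b^2$. For the lower tail use $-X$. ∎

## Estimation-based methods

### Traditional Method

The traditional method averages a fixed number of weights for each action. The following is Theorem 1 of Ortiz and Kaelbling.

**Theorem 1** *If each $\hat\mu_i$ is the average of $\lceil R_i^2\ln(k/\delta)/(2\epsilon^2)\rceil$ weights, then the selection succeeds with probability at least $1-\delta$.*

**Proof.** By Lemma 3, Lemma 2 applies with $\alpha=\delta/k$. ∎

### Sequential Method

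The sequential method is run separately for each action. It takes a positive integer $N'$ and a function $N''(\cdot)$ with positive integer values.

> **Algorithm 1** Sequential Method (Ortiz & Kaelbling, 2000)
>
> 1. Draw $N'$ pairs of weights $(\omega^{(j)},\tilde\omega^{(j)})$.
> 2. Let $\hat\sigma^2$ be the average of the numbers $y_j=(\omega^{(j)}-\tilde\omega^{(j)})^2/2$.
> 3. Draw $N''(\hat\sigma^2)$ fresh weights and return their average $\hat\mu$.

The total number of samples is $N=2N'+N''(\hat\sigma^2)$. The $y_j$ are independent copies of a variable $y$ with
$$0\le y\le R^2/2,\qquad E[y]=\sigma^2. \tag{1}$$

**Theorem 2** *Let $L=\ln(2k/\delta)$. For each action, with its own $R$ and $\sigma^2$, run Algorithm 1 with*
$$N'=\lceil\nu\rceil,\qquad \nu=\frac{R^{4/3}}{2\cdot2^{2/3}\,\epsilon^{4/3}}\,L,\qquad N''(s)=\left\lceil\left(\frac{2s+2R\epsilon/3}{\epsilon^2}+2^{1/3}\frac{R^{4/3}}{\epsilon^{4/3}}\right)L\right\rceil,$$
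*and put*
$$B=\left(\frac{2\sigma^2+2R\epsilon/3}{\epsilon^2}+\frac5{2^{2/3}}\frac{R^{4/3}}{\epsilon^{4/3}}\right)L.$$

*(a) The selection succeeds with probability at least $1-\delta/2$.*

*(b) For each action, $N<B+1+2(N'-\nu)$ with probability at least $1-\delta/(2k)$.*

*(c) For each action, $E[N]$ differs from $2N'+N''(\sigma^2)$ by less than $1$.*

*(d) If $\epsilon\le R$, then $E[N]$ and the bound in (b) are both*
$$O\left(\max\left(\frac{\sigma^2}{\epsilon^2},\frac{R^{4/3}}{\epsilon^{4/3}}\right)\ln\frac k\delta\right).$$

The substance of the theorem is the following estimate. In it, $\eta$ is a safety margin added to the estimated variance.

**Proposition 1** *Let $L>0$ and $N'\ge1$ be arbitrary. Suppose that*
$$\eta\ge\frac{R^2}2\min\left(1,\frac L{2N'}\right)\qquad\text{and}\qquad N''(s)\ge\ell(s):=\frac{2L}{\epsilon^2}\left(s+\frac{R\epsilon}3+\eta\right)\quad\text{for }s\ge0.$$
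*Then in Algorithm 1 each of the events $\hat\mu\ge\mu+\epsilon$ and $\hat\mu\le\mu-\epsilon$ has probability at most $e^{-L}$.*

**Proof.** Replacing $\omega$ by $-\omega$ leaves the $y_j$ unchanged, so it suffices to treat the first event. We may assume $\sigma>0$, since otherwise $\hat\mu=\mu$ almost surely. Put
$$D=\sigma^2+R\epsilon/3,\qquad\lambda=\epsilon/D,\qquad t=L/D.$$

*Second stage.* Apply Lemma 1 to $W=\lambda(\omega-\mu)$ with $c=\lambda R$. Since $1-c/3=\sigma^2/D>0$, we get $E[e^W]\le e^{\lambda^2D/2}=e^{\lambda\epsilon/2}$. Given $\hat\sigma^2$, the number $N''=N''(\hat\sigma^2)$ is fixed and the fresh weights are independent copies of $\omega$. Markov's inequality gives
$$\Pr\{\hat\mu\ge\mu+\epsilon\mid\hat\sigma^2\}\le\left(e^{-\lambda\epsilon}E[e^W]\right)^{N''}\le e^{-N''\lambda\epsilon/2}\le e^{-t(\hat\sigma^2+R\epsilon/3+\eta)}. \tag{2}$$

*First stage.* We claim that
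$$E[e^{-t\hat\sigma^2}]\le e^{-t(\sigma^2-\eta)}. \tag{3}$$
If $\eta\ge R^2/2$, then $\eta\ge\sigma^2$ by (1), and the claim is trivial. Otherwise $\eta\ge R^2L/(4N')$. By (1), $tE[y^2]\le t\sigma^2R^2/2\le LR^2/2$. Lemma 1, applied to $W=-ty/N'$ with $c=0$, now gives
$$E[e^{-t\hat\sigma^2}]=\left(E[e^{-ty/N'}]\right)^{N'}\le\exp\left(-t\sigma^2+\frac{t^2E[y^2]}{2N'}\right)\le e^{-t\sigma^2+t\eta}.$$

Take the expectation of (2) and use (3). The margin $\eta$ cancels, leaving $e^{-tD}=e^{-L}$. ∎

**Proof of Theorem 2.** Put $\eta=(R^2\epsilon/2)^{2/3}$. The quantities in the theorem become
$$N''(s)=\lceil\ell(s)\rceil,\qquad\nu=\frac{\eta L}{2\epsilon^2}=\frac{R^4L}{8\eta^2},\qquad B=2\nu+\ell(\sigma^2+\eta). \tag{4}$$

(a) Since $N'\ge\nu$, we have $\eta\ge(R^2/2)\sqrt{L/(2N')}$. As $\sqrt z\ge\min(1,z)$, Proposition 1 applies. Use Lemma 2 with $\alpha=e^{-L}=\delta/(2k)$.

(b) By (1) and Lemma 3, $\Pr\{\hat\sigma^2\ge\sigma^2+\eta\}\le e^{-8N'\eta^2/R^4}\le e^{-L}$. Outside this event, $N<2N'+\ell(\sigma^2+\eta)+1=B+1+2(N'-\nu)$.

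(c) The function $\ell$ is affine and $E[\hat\sigma^2]=\sigma^2$. Hence $E[N''(\hat\sigma^2)]$ and $N''(\sigma^2)$ both lie in $[\ell(\sigma^2),\ell(\sigma^2)+1)$.

(d) By the above, both quantities are less than $B+3$. Now use $1\le R/\epsilon\le(R/\epsilon)^{4/3}$ and $1\le L\le2\ln(k/\delta)$. ∎

The step $\sqrt z\ge\min(1,z)$ is wasteful, and it shows that the exponent $4/3$ is not needed for the guarantee. A different choice of parameters removes it.

**Corollary 1** *Let $L=\ln(k/\delta)$. For each action, run Algorithm 1 with*
$$N'=\left\lceil\frac{RL}{2\epsilon}\right\rceil,\qquad N''(s)=\left\lceil\left(\frac{2s}{\epsilon^2}+\frac{5R}{3\epsilon}\right)L\right\rceil.$$
*Then the selection succeeds with probability at least $1-\delta$, and for each action*
$$E[N]<\left(\frac{2\sigma^2}{\epsilon^2}+\frac{8R}{3\epsilon}\right)L+3.$$

**Proof.** Proposition 1 applies with $\eta=R\epsilon/2\ge R^2L/(4N')$. Use Lemma 2, and bound $E[N]$ as in part (c). ∎

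### Rounding

These remarks compare Theorem 2 with the printed statement. They are not used in its proof.

**The additive constant** The printed version of (b) reads $N<B+1$, which is (b) when $\nu$ is an integer. It is false in general. We always have $N\ge3$, while $B\to0$ as $R/\epsilon\to0$ for fixed $k$ and $\delta$. Thus no constant below 3 is valid for all parameters. The same example shows that (d) needs a restriction such as $\epsilon\le R$.

The printed constant is nevertheless correct whenever $\nu\ge10$. Put $x=(N'-\nu)/\nu$, so that $x<1/\nu\le1/10$. By (4), $N<B+1$ holds if $\hat\sigma^2\le\sigma^2+\eta(1-x/2)$.

To bound the probability of the opposite event, we use a known sharper form of Lemma 3. An average of $n$ independent copies of a $[0,1]$-valued variable exceeds its mean by more than $s>0$ with probability at most $\exp(-2ns^2(1+2s^2/9))$. This is Theorem 1 of Hoeffding (1963) combined with the bound $\mathrm{kl}(q,p)\ge2(q-p)^2+\frac49(q-p)^4$ for the binary relative entropy (see Topsøe, 2001).

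Apply it to the variables $2y_j/R^2$ with $s=(2\eta/R^2)(1-x/2)$. Then $2s^2=(L/\nu)(1-x/2)^2$, so
$$2N's^2=L(1+x)(1-x/2)^2\ge L(1-3x^2/4),\qquad 2s^2/9\ge x/10\ge x^2.$$
Since $(1-3x^2/4)(1+x^2)\ge1$, the probability is at most $e^{-L}$.

**The expectation** The printed version of (c) is an equality, which can also fail. Suppose $R^2L\ge\epsilon^2$, and let $\omega$ equal $u$ with probability $q$ and $l$ otherwise. Then $E[N]$ is a polynomial in $q$. It is larger at $q=1/2$ than at $q=0$, because $N''$ is nondecreasing and $N''(R^2/2)>N''(0)$. So $E[N]$ takes non-integer values, whereas $2N'+N''(\sigma^2)$ is always an integer.

## Related Work

Ortiz & Kaelbling (2000) introduced Algorithm 1 and the parameters of Theorem 2. Their proof sketch bounds the variance error by Hoeffding's inequality and applies Bernstein's inequality when that error is small. It then optimizes the margin, forms joint bounds on differences of values, and invokes a lemma of Hsu (1981). We compare with this published argument, and have not consulted the accompanying report (Ortiz, 2000). Our proof of part (b) follows their use of Hoeffding's inequality.

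Replacing Hsu's lemma by Lemma 2 is routine. The argument is essentially the one used for the naive algorithm of Even-Dar, Mannor, & Mansour (2002). That replacement gives the simplest earlier route to the selection guarantee that we know of. It still needs two different concentration inequalities, and it charges half of the failure probability to the first stage. Proposition 1 needs only Lemma 1, which is the usual first step in proving one of those two inequalities (see Boucheron, Lugosi, & Massart, 2013). Indeed, (2) is Bernstein's inequality with its proof written out. The case $c=0$ is the device that Maurer (2003) uses for lower tails of nonnegative sums.

Averaging over a first-stage variance estimate goes back to Stein (1945) for normal data. Paulson (1964) and Kim & Nelson (2001), also for normal data, average an exponential error bound using the moment generating function of the chi-square distribution. We borrow this idea, with (3) in place of the exact chi-square formula. We have not seen it applied to the method of Ortiz and Kaelbling.

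Dagum et al. (2000) estimate a variance from paired differences in order to obtain relative-error guarantees. Hickernell et al. (2013) analyze a two-stage method under a bound on the kurtosis. Lu, Tao, & Zhang (2021) obtain the order $\sigma^2/\epsilon^2+R/\epsilon$ for bounded rewards, so the order in Corollary 1 is not new. All three treat an underestimated variance as a separate failure event.

## Summary and Conclusion

For independent bounded weights, the selection guarantee of the sequential method follows from two applications of one elementary inequality and a union bound over the actions. The bounds on the number of samples, corrected for rounding, then follow from Hoeffding's inequality and linearity of expectation. The first stage does not have to estimate the variance accurately with high probability. It only has to satisfy the averaged bound (3), and a number of samples of order $1+(R/\epsilon)\ln(k/\delta)$ is enough for that.
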